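# Tight Approximation Bounds for Minimum Error Entropy Estimation of Order at Most Two, under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The minimum error entropy (MEE) estimate is known explicitly when the conditional distributions are symmetric and unimodal. We study how closely it can be computed in general, for a scalar unknown with a tabulated distribution and an observation taking $N$ values. Every estimator is within $\log N$ of the optimal error entropy. Assuming the randomized exponential time hypothesis, we prove that no polynomial-time algorithm guarantees $(1-\varepsilon)\log N$ for Shannon entropy or for Rényi orders $\alpha<1$, and none guarantees $(1/\alpha-\varepsilon)\log N$ for $\alpha>1$. This holds even for symmetric conditional distributions. The range of the unknown in the hard instances is superpolynomial in $N$. For $1<\alpha\le2$, a template-matching estimator attains $(1/\alpha)\log N$, so the optimal coefficient is determined for all orders up to two. For $\alpha>2$ we obtain a coefficient below $1/2$, and a gap remains.**

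## I. INTRODUCTION

Let $X\in\{-M,\dots,M\}$ be an unknown quantity and $Y\in\{1,\dots,N\}$ an observation. Their joint distribution is given as a table of rational numbers $p(x,y)$, and each value of $Y$ has positive probability. An estimator is a map $g:\{1,\dots,N\}\to\mathbb Z$. Its error $E=X-g(Y)$ has the distribution

$$p^g(x)=\sum_y p(x+g(y),y). \tag{1}$$

The minimum error entropy (MEE) criterion of order $\alpha>0$ selects $g$ to minimize

$$H_\alpha(p^g)=\frac1{1-\alpha}\log V_\alpha(p^g),\qquad V_\alpha(p^g)=\sum_x p^g(x)^\alpha , \tag{2}$$

where $H_1$ is Shannon entropy and $V_\alpha$ is called the information potential. The minimum exists, since (2) takes finitely many values. Two orders matter most in practice. The order $\alpha=1$ measures the cost of coding a prediction residual [8], and $\alpha=2$ is the usual choice in information theoretic learning [15]. We call $H_\alpha(p^g)-\min_{g'}H_\alpha(p^{g'})$ the *regret* of $g$.

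Weidemann and Stear [17] observed that minimizing $H_1$ amounts to minimizing the mutual information between the error and the observation. For other orders we use Arimoto's conditional entropy [2] and define the *residual information*

$$I_\alpha(g)=H_\alpha(p^g)-H_\alpha(X|Y),\qquad H_\alpha(X|Y)=\frac{\alpha}{1-\alpha}\log\sum_y\|p(\cdot,y)\|_\alpha . \tag{3}$$

For $\alpha=1$ this means $I_1(g)=I(E;Y)$. Write $I_\alpha^*=\min_g I_\alpha(g)$. Every estimator satisfies $0\le I_\alpha(g)\le\log N$, so a regret of $\log N$ requires no computation.

Exact solutions are known under shape constraints. Otáhal [14] and Chen and Geman [8] showed that the conditional center minimizes Shannon error entropy when the conditional densities are symmetric (isotropic, in several dimensions) and unimodal. Further results appear in [6]. Chen, Wang, Zheng and Príncipe [7] proved the same conclusion for every Rényi order, and left open the question of the optimal estimate in the general case.

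Less is known about computation. The closest result of which we are aware is due to Bandeira, Charikar, Singer and Zhu [4]. It concerns multireference alignment, a quadratic problem over cyclic shifts that is closely related to maximizing $V_2$, and it excludes constant-factor approximation under the unique games conjecture. A constant factor in $V_2$ corresponds to a constant regret. Dinur and Manurangsi [9] proved nearly optimal inapproximability, in terms of the number of variables, for general pairwise constraints. Such constraints need not be overlaps of translates. Entropy minimization can also be easy to approximate: minimum entropy coupling can be solved within two bits for any number of marginals [12].

In this work we give a computational answer to the question of [7]. For every order up to two, we determine the best coefficient of $\log N$ that a polynomial-time algorithm can guarantee. Table 1 summarizes the result.

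| Order | Regret attained | Regret not attainable in polynomial time |
|---|---|---|
| $0<\alpha\le1$ | $\log N$, by every estimator | $(1-\varepsilon)\log N$ |
| $1<\alpha\le2$ | $\alpha^{-1}\log N$, by template matching | $(\alpha^{-1}-\varepsilon)\log N$ |
| $\alpha>2$ | $c(\alpha)\log N$ with $c(\alpha)<1/2$, see (4) | $(\alpha^{-1}-\varepsilon)\log N$ |

Table 1. Worst-case regret. The last column assumes the randomized exponential time hypothesis.

The *randomized exponential time hypothesis* (rETH) states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3SAT on $n$ variables in time $2^{\delta n}$. By the sparsification lemma [11], it implies that formulas of length $n$ cannot be decided in randomized time $2^{n^{0.9}}$. Only this consequence is used.

The lower bound draws on several known ideas: reductions of subexponential size [1, 9], the aggregation of queries along a curve [3], the near-transitivity of agreement between polynomials [16], and the testing of threefold tensor products [5]. Two difficulties are specific to our problem. All constraints must be expressed by translations of fixed sets, and the analysis must reach the level of overlap that template matching always achieves.

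## II. MAIN THEOREM AND THE PROOF

The order $\alpha$ is a fixed positive rational number. For $\alpha>1$, put $\alpha'=\alpha/(\alpha-1)$, let $k$ be the integer with $k<\alpha\le k+1$, and set

$$c(\alpha)=\frac k\alpha\Big(1-\frac1\alpha\Big)^{k-1}. \tag{4}$$

Thus $c(\alpha)=1/\alpha$ for $1<\alpha\le2$. For $\alpha>2$ we have $c(\alpha)<(1-1/k)^{k-1}\le1/2$.

A *template* is a function

$$T(x)=\prod_{i=1}^{j}p(x+a_i,y_i)^{(\alpha-1)/j},\qquad 1\le j\le k, \tag{5}$$

where the $y_i$ are observation values and the $a_i$ are integers with $a_1=0$ and $|a_i|\le2M$. Let $g_T(y)$ be an integer $a$ that maximizes $\sum_xp(x+a,y)T(x)$. The *template estimator* $\hat g$ is the $g_T$ with the smallest error entropy. It is computed with $O((NM)^{k+1})$ arithmetic operations and evaluations of powers. For $\alpha=2$, it tries each conditional distribution as a reference and aligns the others to it by cross-correlation.

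*Theorem 1:*

a) For every $\alpha>0$, every estimator has regret at most $\log N$. For $\alpha>1$, the template estimator satisfies

$$I_\alpha(\hat g)\le\frac{I_\alpha^*}{1-c(\alpha)},\qquad I_\alpha(\hat g)-I_\alpha^*\le c(\alpha)\log N. \tag{6}$$

b) Assume rETH. No randomized algorithm running in time polynomial in the size of the table achieves either of the following guarantees with probability at least $2/3$ on every input:

1. regret at most $(\min\{1,1/\alpha\}-\varepsilon)\log N$, for a fixed $\varepsilon>0$;
2. $I_\alpha(g)\le C\,I_\alpha^*$, for a fixed $C<\alpha/(\alpha-1)$ if $\alpha>1$, or for any fixed $C$ if $\alpha\le1$.

Part b) remains true when $Y$ is uniform and the conditional distributions of $X$ are uniform on sets of equal size, each symmetric about zero.

*Remark 1:* For $1<\alpha\le2$, both constants in (6) are therefore optimal under rETH. All quantities compared by the algorithm are sums of nonnegative terms. Computing them to relative accuracy $\delta$ multiplies the right side of (8) below by $1+O(\delta)$, and so adds $O(\delta)$ to the bounds in (6).

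*Remark 2:* The theorem also covers the continuous setting of [7, 8], for histogram densities and real-valued estimators. Add to $X$ an independent variable uniform on $(-1/2,1/2)$. For $x\in\mathbb Z$ and almost every $\theta\in[0,1)$, the error density of a real-valued $g$ at $x+\theta$ is $p^{g_\theta}(x)$, where $g_\theta=\lfloor g+\theta+1/2\rfloor$. The information potential, or Shannon entropy, is thus an average over at most $N+1$ integer estimators, and one of them is at least as good as $g$. For integer $g$, the continuous and discrete entropies coincide.

*Remark 3:* Part b) shows that symmetry without unimodality gives no help in the worst case. Unimodality without symmetry does help, by the rearrangement argument of [8]. Align the conditional modes at zero and call the resulting mixture $p^0$. The $j$ largest masses of any $p^g$ sum to at most $\sum_{|x|<j}p^0(x)$. Hence $p^0$ majorizes the distribution obtained by splitting each mass of $p^g$ in half, and the conditional mode has regret at most $\log2$.

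*Proof of the Theorem:* Put $Z=\sum_y\|p(\cdot,y)\|_\alpha$. For $\alpha>1$,

$$N^{1-\alpha}Z^\alpha\le\sum_y\|p(\cdot,y)\|_\alpha^\alpha\le V_\alpha(p^g)\le Z^\alpha, \tag{7}$$

and all three inequalities reverse for $\alpha<1$. Together with $0\le I(E;Y)\le\log N$, this gives $0\le I_\alpha(g)\le\log N$ for every order. The remaining assertions rest on two propositions.

*Proposition 1:* If $\alpha>1$, then $I_\alpha(g)\ge(1-c(\alpha))I_\alpha(\hat g)$ for every $g$.

*Proof of Proposition 1:* Let $u$ be the random function that equals $p(\cdot+g(y),y)/\|p(\cdot,y)\|_\alpha$ with probability $\|p(\cdot,y)\|_\alpha/Z$. Then $\mathbb Eu=p^g/Z$. Put $\rho=\|p^g\|_\alpha/Z$ and $\sigma=\|p^{\hat g}\|_\alpha/Z$. For each template, the definition of $g_T$ and Hölder's inequality give

$$\langle\mathbb Eu,T\rangle\le Z^{-1}\langle p^{g_T},T\rangle\le\sigma\|T\|_{\alpha'}. \tag{8}$$

The bound between the outer terms also holds for translates and nonnegative multiples of templates.

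For $\kappa>0$ define

$$G(\kappa)=\sum_x\big(\mathbb E\,u(x)^{\alpha/\kappa}\big)^\kappa .$$

Then $G(1)=1$ and $G(\alpha)=\rho^\alpha$. For each $x$ in the support of $p^g$, the function $\psi_x(t)=\log\mathbb E\,u(x)^t$ is convex on $t>0$. Hence $\kappa\psi_x(\alpha/\kappa)$ is convex in $\kappa$, and $G$ is log-convex.

Let $1\le j\le k$. Apply (8) to $T=(u_1\cdots u_j)^{(\alpha-1)/j}$, where the $u_i$ are independent copies of $u$, and take expectations. We obtain

$$G(j+1)\overset{(A)}{\le}\sum_x\mathbb Eu(x)\,\big(\mathbb E\,u(x)^{(\alpha-1)/j}\big)^j\le\sigma\,\mathbb E\|T\|_{\alpha'}\overset{(B)}{\le}\sigma\,G(j)^{1-1/\alpha}, \tag{9}$$

where (A) is the convexity of $\psi_x$ and (B) is Jensen's inequality. By induction,

$$\log G(j)\le\alpha\big(1-(1-1/\alpha)^{j-1}\big)\log\sigma,\qquad 1\le j\le k+1 .$$

Log-convexity now yields

$$\alpha\log\rho\le(k+1-\alpha)\log G(k)+(\alpha-k)\log G(k+1)\le\alpha(1-c(\alpha))\log\sigma .$$

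Since $I_\alpha(g)=-\alpha'\log\rho$ and $I_\alpha(\hat g)=-\alpha'\log\sigma$, the assertion follows.

Q.E.D. (Proposition 1)

Sets $S_1,\dots,S_N$ of a common size $s$ define an instance in which $Y$ is uniform and $X$ is uniform on $S_Y$.

*Proposition 2:* Fix a rational $\beta>1$ and $\delta\in(0,1)$. There is a randomized algorithm that, given a 3CNF formula of length $n$, runs in time $2^{n^{5/6+o(1)}}$ and outputs sets $S_i=-S_i\subset\{-M,\dots,M\}$, $1\le i\le N$, of a common size $s$. Here $n\le N\le n^{O(1)}$ and $M\le2^{n^{5/6+o(1)}}$. With probability $1-o(1)$:

a) if the formula is satisfiable, some translates of the $S_i$ have a union of size at most $sN^{1-1/\beta+\delta}$;

b) if it is unsatisfiable, $H_\beta(p^g)\ge\log s+(1-\delta)\log N$ for every $g$.

*Proof of Proposition 2:* We use five lemmas. Throughout, $n$ is sufficiently large.

*Lemma 1:* The formula can be transformed in polynomial time into a system of equations $v_1+v_2+v_3=b$ over $\mathbb F_2$, with $v_a\in V_a$. The sets $V_1,V_2,V_3$ are disjoint and have size at most $m$, where $n\le m=n^{1+o(1)}$. Moreover:

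a) if the formula is satisfiable, some assignment violates only a fraction $\gamma=o(1)$ of the equations;

b) otherwise, for every finite field $\mathbb F$ of characteristic two, every assignment in $\mathbb F$ and every $z\in\mathbb F$, at most a fraction $11/12$ of the equations have $v_1+v_2+v_3+b=z$.

*Proof of Lemma 1:* Moshkovitz and Raz [13], strengthening Håstad [10], give a polynomial-time reduction to a system of size $n^{1+o(1)}$ of three-variable equations over $\mathbb F_2$. Its largest satisfiable fraction is $1-o(1)$ if the formula is satisfiable, and at most $1/2+o(1)$ otherwise.

Take three copies $v^{(a)}\in V_a$ of each variable, and two further variables $o^{(2)}\in V_2$ and $o^{(3)}\in V_3$. Replace each equation $u+v+w=b$ by

$$u^{(1)}+v^{(2)}+w^{(3)}=b,\qquad v^{(1)}+v^{(2)}+o^{(3)}=0,\qquad w^{(1)}+o^{(2)}+w^{(3)}=0 .$$

Part a) is immediate. If all three equations hold, the assignment $v=v^{(1)}+o^{(2)}+o^{(3)}$ satisfies the original equation. So in the unsatisfiable case, every assignment in $\mathbb F_2$ violates at least $1/12$ of the new equations. To deduce b), add $z$ to all values on $V_1$, and then apply an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that sends $1$ to $1$.

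Q.E.D. (Lemma 1)

*Parameters.* Put $\beta'=\beta/(\beta-1)$ and fix an integer $L\ge5\beta'/\delta$. Let $\mathbb F$ be a field of characteristic two and size $K$, where $m^L\le K<2m^L$. Set $N=\lceil K^{\beta'}\rceil$. Fix a constant integer $f\ge2$ with $m^f>N^2$. Let $r$ be the least integer with $(11/12)^r\le N^{-f-3}$, and put $d=\lceil(3rm)^{1/6}\rceil$. Then

$$r=\Theta(\log m),\qquad d=m^{1/6+o(1)},\qquad 4r\le d,\qquad 20dr<m,\qquad m^{5\beta'}\le N^\delta . \tag{10}$$

*Encoding assignments.* Let $\mathcal P$ be the space of polynomials in $\mathbb F[\xi,\eta]$ of total degree at most $5d$, viewed as functions on the plane $\mathbb F^2$. Let $\mathcal T_2$ and $\mathcal T_3$ be the spaces of symmetric elements of $\mathcal P^{\otimes2}$ and $\mathcal P^{\otimes3}$, viewed as functions of two and three points. For a function $Q$ of three points, its *slice* at $P$ is $Q_P=Q(P,\cdot,\cdot)$.

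Take $r$ disjoint copies of the system. Denote the parts of the $j$-th copy by $V_{j,1},V_{j,2},V_{j,3}$, and the set of all variables by $\mathcal V$, so that $|\mathcal V|\le d^6$. On the curve $\eta=\xi^d$ choose two sets $\mathcal B,\mathcal C$ of $d^2$ points each, and one point $A_v$ for each $v\in\mathcal V$. All these points are distinct, and we call them *special*. Give each $v$ a pair $(B_v,C_v)\in\mathcal B\times\mathcal C$, using no pair more than $d^2$ times. A function $Q$ then encodes the assignment

$$Q[v]=Q(A_v,B_v,C_v).$$

A point is *ordinary* if its abscissa is not that of a special point. The number $D$ of ordinary abscissas satisfies $K/2\le D\le K$.

Let $\mathcal G\subset\mathcal T_3$ consist of those $Q$ for which $Q[v]$ is constant on each part $V_{j,a}$. For $Q\in\mathcal G$, let $\tau_j(Q)$ be the sum of the three constants of the $j$-th copy. This defines a linear map $\tau:\mathcal G\to\mathbb F^r$.

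*Tests.* A random *test* is drawn as follows. For each $j$, choose independently a uniformly random equation $v_{j,1}+v_{j,2}+v_{j,3}=b_j$ from the $j$-th copy, and write $b=(b_j)_j$. Then choose uniformly a polynomial $h$ of degree less than $4r$ whose graph $\Gamma$ contains the $3r$ points $A_{v_{j,a}}$.

Any given $h$ has probability at most $K^{-r}$, and the value of $h$ at each unprescribed abscissa is uniform. A test is *clean* if $\Gamma$ contains no further special point. This has probability at least $1/2$, so conditioning on cleanness at most doubles any probability.

For $Q\in\mathcal G$ and any test,

$$\tau_j(Q)=Q[v_{j,1}]+Q[v_{j,2}]+Q[v_{j,3}]. \tag{11}$$

Thus $\tau(Q)$ is determined by the slices of $Q$ along $\Gamma$. The purpose of $\mathcal G$ is that one linear map $\tau$ evaluates the equations of every test. This will allow a translation to act in the same way on all the sets $S_i$.

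*Lemma 2:*

a) Let $v\in\mathcal V$, and let $w$ be a polynomial of degree at most $d$ that is nonzero at $A_v,B_v,C_v$. There is $Q\in\mathcal T_3$ with $Q[v]=1$, with $Q[v']=0$ for $v'\ne v$, and with $Q_P=0$ whenever $w(P)=0$.

b) For a clean test, every $Q\in\mathcal T_3$ has the same slices along $\Gamma$ as some element of $\mathcal G$.

c) For ordinary $P$, the map $\pi_P(Q)=(Q_P,\tau(Q))$ sends $\mathcal G$ onto $\mathcal T_2\times\mathbb F^r$.

*Proof of Lemma 2:* On $\eta=\xi^d$, the monomials $\xi^i\eta^j$ with $i<d$ and $j<3d$ give all powers of $\xi$ below $3d^2$. Polynomials of degree at most $4d$ therefore interpolate arbitrary values on any set of at most $3d^2$ special points.

Consider the set consisting of $\mathcal B$, $\mathcal C$ and the points $A_{v'}$ with $(B_{v'},C_{v'})=(B_v,C_v)$. Let $\ell_1,\ell_2,\ell_3$ interpolate on this set the indicators of $A_v,B_v,C_v$. Sum $(w\ell_1)\otimes(w\ell_2)\otimes(w\ell_3)$ over the six permutations of its factors. At any triple $(A_{v'},B_{v'},C_{v'})$ only the identity permutation can contribute, and it does so exactly when $v'=v$. Normalizing gives a).

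For b), apply a) with $w=\eta-h(\xi)$. Since the test is clean, we may change $Q[v]$ for each untested variable without changing the slices along $\Gamma$. Each part $V_{j,a}$ contains exactly one tested variable, and we give its value to the whole part.

For c), let $U\in\mathcal T_2$. The element

$$Q(R_1,R_2,R_3)=\sum_{i<j}U(R_i,R_j)-\sum_iU(P,R_i)+U(P,P)$$

of $\mathcal T_3$ has $Q_P=U$. Now apply a) with $w=\xi-\xi(P)$ to prescribe all values $Q[v]$ without changing $Q_P$.

Q.E.D. (Lemma 2)

A *label* is an element of $\mathbb F^2\times\mathcal T_2\times\mathbb F^r$. Since $\dim\mathcal T_2=O(d^4)$, there are at most $2^m$ labels. A test and an element $Q\in\mathcal G$ *produce* the $D$ distinct labels

$$\big(P,\;Q_P,\;\tau(Q)+b\big),\qquad P\in\Gamma\text{ ordinary}. \tag{12}$$

A test *fits* a set $\Lambda$ of labels if, for some $Q\in\mathcal G$, at least $m^2$ of the labels (12) belong to $\Lambda$.

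*Lemma 3:* Suppose the formula is unsatisfiable. For every fixed $\Lambda$ with $|\Lambda|\le N$, a random clean test fits $\Lambda$ with probability at most $1/(4N)$.

*Proof of Lemma 3:* It suffices to prove the bound $1/(8N)$ without conditioning on cleanness. We shall extract from $\Lambda$ at most $N^f$ assignments that account for almost all fitting tests.

Let $\Lambda_0$ be the set of pairs $(P,U)$ occurring as the first two entries of labels in $\Lambda$. The *discrepancy* of $(P,U)$ and $(P',U')$ is

$$\Delta=U(P',\cdot)-U'(P,\cdot)\in\mathcal P .$$

The pairs are *compatible* if $\Delta=0$. If both are compatible with a third pair $(R,W)$, then symmetry gives

$$\Delta(R)=W(P,P')-W(P',P)=0. \tag{13}$$

Call a subset of $\Lambda_0$ *spanning* if no nonzero element of $\mathcal P$ vanishes at all its points $P$. We claim that a spanning, pairwise compatible set consists of slices of a single $\tilde Q\in\mathcal P\otimes\mathcal T_2$. Choose members $(P_i,U_i)$ whose evaluation functionals form a basis of $\mathcal P^*$. Let $\ell_i\in\mathcal P$ be the dual basis, and put $\tilde Q=\sum_i\ell_i\otimes U_i$. For each member $(P,U)$ and each $j$,

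$$\tilde Q_P(P_j,\cdot)=\sum_i\ell_i(P)U_i(P_j,\cdot)=\sum_i\ell_i(P)U_j(P_i,\cdot)=U_j(P,\cdot)=U(P_j,\cdot).$$

Hence $\tilde Q_P=U$, as claimed.

For each tuple $\phi\in\Lambda_0^f$, let $Z_\phi$ be the set of members of $\Lambda_0$ compatible with every entry of $\phi$. If $Z_\phi$ is spanning and pairwise compatible, fix the corresponding function $\tilde Q^\phi$. If $Z_\phi$ is not spanning, fix a nonzero element of $\mathcal P$ vanishing at its points. Call these polynomials, together with all nonzero discrepancies, *exceptional*. There are at most $2N^f$ of them. All these choices depend only on $\Lambda$.

A nonzero element of $\mathcal P$ becomes the zero polynomial under the substitution $\eta=h(\xi)$ for at most $5d$ polynomials $h$. Otherwise it has at most $20dr<m$ zeros on $\Gamma$. Outside an event of probability $10dN^fK^{-r}$, every exceptional polynomial therefore has fewer than $m$ zeros on $\Gamma$.

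Consider a test outside this event that fits $\Lambda$ by means of $Q$. Then $\Lambda_0$ contains $m^2$ pairs $(P,Q_P)$ with distinct $P\in\Gamma$. They are pairwise compatible, because $Q$ is symmetric. Draw $f$ of them independently and uniformly. A given nonzero discrepancy vanishes at all $f$ points with probability at most $m^{-f}<N^{-2}$. So for some resulting tuple $\phi$, no nonzero discrepancy vanishes at all its points. By (13), $Z_\phi$ is pairwise compatible.

The set $Z_\phi$ contains the $m^2$ pairs above. It is therefore spanning, since otherwise its exceptional polynomial would have $m^2$ zeros on $\Gamma$. Hence $\tilde Q^\phi$ is defined, and its slices agree with those of $Q$ at $m^2$ points of $\Gamma$. Along $\Gamma$, both are polynomials in $\xi$ of degree less than $m$, so they agree on all of $\Gamma$. By (11), the vector

$$\Big(\tilde Q^\phi[v_{j,1}]+\tilde Q^\phi[v_{j,2}]+\tilde Q^\phi[v_{j,3}]+b_j\Big)_{j=1}^r \tag{14}$$

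equals $\tau(Q)+b$, which is the last entry of a label in $\Lambda$.

For a fixed $\phi$ and a fixed label, Lemma 1 b) shows that (14) equals the last entry of that label with probability at most $(11/12)^r$. The probability of fitting is thus at most

$$10dN^fK^{-r}+N^{f+1}(11/12)^r\le10dN^{-3}+N^{-2}\le\frac1{8N}.$$

Q.E.D. (Lemma 3)

Now draw $N$ independent clean tests by rejection sampling. Denote their curves by $\Gamma_i$ and their right-hand sides by $b^i$.

*Lemma 4:* Suppose the formula is unsatisfiable. With probability $1-o(1)$, the following holds for all $Q^1,\dots,Q^N\in\mathcal G$. If $\mu(\lambda)$ is the number of indices $i$ for which test $i$ and $Q^i$ produce the label $\lambda$, then

$$1+\sum_\lambda\mu(\lambda)^\beta\le m^{5\beta}ND. \tag{15}$$

*Proof of Lemma 4:* With probability $1-o(1)$ the tests have two properties:

1. each ordinary point lies on at most $4N/K$ of the curves;
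2. every set $\Lambda$ of labels is fitted by at most $m|\Lambda|$ of the tests.

For the first, each curve contains a given ordinary point with probability at most $2/K$. Chernoff's bound and a union bound apply, since $N/K\ge K^{1/(\beta-1)}$. The second property is trivial for empty sets and for sets of size at least $N$. By Lemma 3, it fails for some set of size $j<N$ with probability at most

$$2^{mj}\binom N{mj}(4N)^{-mj}\le2^{-mj},$$

and these probabilities sum to $o(1)$.

Assume both properties, and fix $Q^1,\dots,Q^N$. Let $\Lambda=\{\lambda:\mu(\lambda)\ge2m^4\}$. Let $J_i$ count the labels in $\Lambda$ produced by test $i$ and $Q^i$, and put $J=\sum_iJ_i$. Then $J\ge2m^4|\Lambda|$.

For an integer $j\ge2m^2$, retain each element of $\Lambda$ independently with probability $2m^2/j$. By Chebyshev's inequality, a test with $J_i\ge j$ fits the retained set with probability at least $1/2$. Taking expectations in property 2 gives

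$$\#\{i:J_i\ge j\}\le4m^3|\Lambda|/j .$$

Since $J_i\le K$, summation over $j$ yields

$$J\le2m^2N+4m^3(1+\ln K)|\Lambda|\le m^4N+J/2 .$$

Thus $J\le2m^4N$. Using property 1 for the labels in $\Lambda$, we obtain

$$\sum_\lambda\mu(\lambda)^\beta\le(2m^4)^{\beta-1}ND+2m^4N\,(4N/K)^{\beta-1}.$$

Finally, $N\le2K^{\beta'}$ implies $(4N/K)^{\beta-1}\le8^{\beta-1}K\le8^\beta D$. This proves (15).

Q.E.D. (Lemma 4)

*The sets.* The space $\mathcal G$ is too large to enumerate, so we replace it by a smaller one. The restrictions of elements of $\mathcal G$ to $\Gamma_i\times\mathbb F^2\times\mathbb F^2$ form a space of dimension at most

$$t=(20dr+1)\dim\mathcal T_2=m^{5/6+o(1)}.$$

Choose a uniformly random linear map $\Psi:\mathbb F^{2t}\to\mathcal G$. Its composition with the $i$-th restriction fails to be onto that space with probability at most $K^{-t}$. With probability $1-o(1)$, all $N$ compositions are onto. We assume this; if it fails, the algorithm outputs $S_i=\{0\}$ for all $i$. By Lemma 2 c) and (11), $\pi_P\circ\Psi$ is then onto $\mathcal T_2\times\mathbb F^r$ for each ordinary point $P$ on any of the curves.

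Identify $\mathbb F^{2t}$ additively with $\mathbb F_2^q$, where $q=2t\log_2K$. For $z\in\mathbb Z^q$, write $\Psi z$ for $\Psi(z\bmod2)$. Fix an injection $\iota:\mathbb F^2\to\{1,\dots,K^2\}$, and put $W=\lceil N^{\beta+2}K^2\rceil$. For ordinary $P\in\Gamma_i$ define

$$F_{i,P}=\big\{z\in\{\pm1,\dots,\pm2q\}^q:\ \pi_P(\Psi z)=(0,b^i)\big\},$$

$$R_P=\big\{(a,a\,\iota(P)):\ a\in\mathbb Z,\ 1\le|a|\le W\big\},$$

and set

$$\tilde S_i=\bigcup_{P\in\Gamma_i\text{ ordinary}}F_{i,P}\times R_P\ \subset\ \mathbb Z^{q+2}. \tag{16}$$

We call the sets $F_{i,P}\times R_P$ *pieces*. The pieces of $\tilde S_i$ are disjoint and symmetric about zero. All pieces have the same size $\nu$, because $\pi_P\circ\Psi$ is onto and $\{\pm1,\dots,\pm2q\}$ contains equally many even and odd numbers. Hence $|\tilde S_i|=s=D\nu$.

Translate $\tilde S_i$ by a vector whose first $q$ coordinates form $z^i$, and put $Q^i=\Psi z^i$. The first $q$ coordinates $z$ of any point in the translated piece at $P$ satisfy

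$$\pi_P(\Psi z)=\big(Q^i_P,\ \tau(Q^i)+b^i\big). \tag{17}$$

So the translated pieces carry exactly the labels (12). Pieces with the same $P$ and different labels are disjoint.

(1) *The formula is satisfiable.* By Lemma 2 a) with $w=1$, some $Q^*\in\mathcal T_3$ encodes the assignment of Lemma 1 a) on every copy. By Lemma 2 b) and the choice of $\Psi$, there are $z^i\in\{0,1\}^q$ such that $\Psi z^i$ has the slices of $Q^*$ along $\Gamma_i$. Translate $\tilde S_i$ by $(z^i,0,0)$. By (11), its labels are $(P,Q^*_P,e^i)$, where $e^i\in\{0,1\}^r$ records which equations of test $i$ are violated.

Since $r=O(\log m)$, there is a constant $\theta>0$ such that at most $m$ binary vectors of length $r$ have weight at most $\theta r$. The probability that some $e^i$ has larger weight is at most $2N\,2^r\gamma^{\theta r}=o(1)$. Outside this event, at most $K^2m$ labels occur.

The pieces with a given label all lie in the product of $R_P$ with the set of $z\in\{-2q,\dots,2q+1\}^q$ satisfying (17). This product has $(1+1/(2q))^q\nu\le2\nu$ elements. By (10), the union of all the translates has size at most

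$$2\nu K^2m\le4mKs\le sN^{1-1/\beta+\delta}. \tag{18}$$

(2) *The formula is unsatisfiable.* Assume the conclusion of Lemma 4. Take arbitrary translates of the $\tilde S_i$, and let $\chi$ be the sum of their indicator functions.

If $P\ne P'$, translates of $R_P$ and $R_{P'}$ share at most one point. Two pieces at $P$ and $P'$ therefore share at most $\nu/W$ points. Since $\chi\le N$, all points in such intersections together contribute at most $(NK)^2N^\beta\nu/W\le\nu$ to $\sum\chi^\beta$.

Every other covered point lies only in pieces with a single label $\lambda$. These pieces have total size $\mu(\lambda)\nu$ and cover each point at most $\mu(\lambda)$ times. Consequently,

$$\sum\chi^\beta\le\nu\Big(1+\sum_\lambda\mu(\lambda)^\beta\Big)\le m^{5\beta}Ns .$$

By (10), the error distribution $\chi/(Ns)$ satisfies

$$H_\beta\ge\log(Ns)-5\beta'\log m\ge\log s+(1-\delta)\log N. \tag{19}$$

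It remains to pass from $\mathbb Z^{q+2}$ to $\mathbb Z$.

*Lemma 5:* Let $w$ be a positive integer and let $\tilde S_1,\dots,\tilde S_N\subset\mathbb Z^{q+2}$ lie in $[-w,w]^{q+2}$. Put $\Phi(z)=\sum_jz_j(4Nw+1)^{j-1}$ and $S_i=\Phi(\tilde S_i)$. For any translates of the $S_i$, there are translates of the $\tilde S_i$ whose sum of indicator functions has the same multiset of nonzero values.

*Proof of Lemma 5:* The homomorphism $\Phi$ is injective on the integer points of $[-2Nw,2Nw]^{q+2}$. Given shifts $a_i\in\mathbb Z$, join $i$ and $j$ when $S_i+a_i$ meets $S_j+a_j$. In that case $a_i-a_j=\Phi(u)$ for some $u$ with $\|u\|_\infty\le2w$.

In a connected component with root $o$, we can therefore write $a_i=a_o+\Phi(u_i)$ with $\|u_i\|_\infty\le2(N-1)w$. The map $z\mapsto a_o+\Phi(z)$ is injective on the union of the sets $\tilde S_i+u_i$ of this component, and sends each of them onto $S_i+a_i$. It remains only to move the different components far apart.

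Q.E.D. (Lemma 5)

Apply Lemma 5 to (16), where $w=m^{O(1)}$. The sets $S_i$ are symmetric and have size $s$. The bound (18) persists because $\Phi$ is a homomorphism, and (19) persists by the lemma. We have $M\le(4Nw+1)^{q+2}=2^{n^{5/6+o(1)}}$. The sampling and linear algebra take time polynomial in $m$, with the rejection sampling cut off at a failure probability of $o(1)$. Enumerating (16) takes time $(4q)^qm^{O(1)}=2^{n^{5/6+o(1)}}$.

Q.E.D. (Proposition 2)

We return to Theorem 1. Proposition 1 gives the first inequality in (6). It also gives

$$I_\alpha(\hat g)-I_\alpha^*\le c(\alpha)I_\alpha(\hat g)\le c(\alpha)\log N,$$

which completes part a).

For part b), apply Proposition 2 with $\beta=\alpha$ if $\alpha>1$, and with $\beta>1$ close to one if $\alpha\le1$. In the resulting instance, $H_\alpha(X|Y)=\log s$. Rényi entropy is nonincreasing in its order and is at most the logarithm of the support size. So, with probability $1-o(1)$,

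$$\begin{cases}I_\alpha^*\le(1-1/\beta+\delta)\log N&\text{if the formula is satisfiable},\\[2pt] I_\alpha^*\ge(1-\delta)\log N&\text{otherwise}.\end{cases} \tag{20}$$

Suppose an algorithm has one of the two guarantees in b). Choose $\delta$ sufficiently small, and also $\beta-1$ when $\alpha\le1$. In the satisfiable case, the algorithm then returns an estimator with $I_\alpha(g)\le(1-2\delta)\log N$ with probability at least $2/3-o(1)$. Evaluating $I_\alpha(g)$ to constant accuracy distinguishes the two cases of (20), and a constant number of repetitions gives bounded error. The table has size $2^{n^{5/6+o(1)}}$, so this decides 3SAT in randomized time $2^{n^{5/6+o(1)}}$, contrary to rETH.

Q.E.D. (Theorem 1)

## III. CONCLUSION

For tabulated distributions, and under rETH, the best coefficient of $\log N$ in the regret of a polynomial-time MEE algorithm is $\min\{1,1/\alpha\}$ for $0<\alpha\le2$. With Shannon entropy, no efficient method improves on the worst-case coefficient of an arbitrary estimator. With quadratic entropy the coefficient is $1/2$, and alignment to a single reference attains it. These conclusions hold even for symmetric conditional distributions, so the unimodality assumed in [7, 8] is also essential for efficient approximation.

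Two questions remain open. For $\alpha>2$, the optimal coefficient is only located between $1/\alpha$ and $c(\alpha)$. Also, our hard instances have $M$ superpolynomial in $N$, and we prove no lower bound for the case in which $M$ is polynomial in $N$.
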